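# CONJUGATE CONE BOUNDS ON THE NUMBER OF NEGATIVE EIGENVALUES FOR SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A self-adjoint operator $A$ that is positive semidefinite on a cone $K$ and on the conjugate cone $K^A$ can still be indefinite. We bound its number of negative eigenvalues when $K$ is a symmetric cone and $A(K)$ is closed, as it is for every nonsingular $A$. The bound is $\sum_i(m_i/2+d_im_i^2/4)$, where $m_i$ and $d_i$ are the ranks and Peirce constants of the irreducible factors of $K$. It is attained for every product of even-dimensional orthants, Lorentz cones, and real or complex semidefinite cones of even order. For the real semidefinite cone of order $m\ge2$ the maximum is determined exactly: it is $m(m+2)/4$ for even $m$ and $(m^2+3)/4$ for odd $m$. Our extremal operators are nonsingular in the even case and singular in the odd case.

AMS Subject Classifications: 15A63, 15B48, 17C20, 90C33

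Key Words: Inertia, conjugate cones, symmetric cones, copositivity

## 1. INTRODUCTION

Let $A$ be a self-adjoint operator on an $n$-dimensional Euclidean space $V$, let $Q(x):=\langle x,Ax\rangle$, and let $K$ be a closed convex cone with $A(K)$ closed. Han and Mangasarian [10, Theorem 3.1] proved that $A$ is positive semidefinite exactly when two conditions hold. First, $Q$ is nonnegative on $K$ and on the conjugate cone
$$K^A:=\{z\mid \langle x,Az\rangle\le0\ \ \forall x\in K\}.$$
Second, every zero of $Q$ in $K$ lies in $\ker A$. Their Example 3.2, a $2\times2$ matrix with one negative eigenvalue, shows that the second condition cannot be omitted. We ask how much of the conclusion survives when it is omitted.

**1.1 Definition** The operator $A$ is *admissible* for $K$ if $A(K)$ is closed and $Q\ge0$ on $K$ and on $K^A$. We write $\operatorname{ind}A$ for the number of negative eigenvalues of $A$, and $\nu(K)$ for the maximum of $\operatorname{ind}A$ over admissible $A$.

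A nonsingular $A$ is admissible if and only if $A$ is copositive on $K$ and $A^{-1}$ is copositive on the dual cone $K^*$. Copositivity of $A$ alone permits $n-1$ negative eigenvalues on any pointed cone: take $\langle a,x\rangle^2-\varepsilon\|x\|^2$ with $a$ interior to $K^*$.

A symmetric cone is the cone of squares of a Euclidean Jordan algebra. Each irreducible factor has a rank $m$, a Peirce constant $d$, and dimension $m+dm(m-1)/2$. A half-line has $(m,d)=(1,0)$, and the Lorentz cone in $R^n$, $n\ge3$, has $(m,d)=(2,n-2)$. The real semidefinite cone $S^m_+$ has $d=1$, and the complex one has $d=2$. Our main result is the following.

**1.2 Theorem** (a) If $K$ is a symmetric cone whose irreducible factors have parameters $(m_i,d_i)$, then
$$\nu(K)\le\sum_i\Big(\frac{m_i}2+\frac{d_im_i^2}4\Big)=\frac n2+\frac14\sum_id_im_i.\tag{1.1}$$

(b) The bound is attained by a nonsingular operator whenever $K$ is a product of even-dimensional orthants, Lorentz cones, and real or complex semidefinite cones of even order. In particular, $\nu(S^m_+)=m(m+2)/4$ for even $m$.

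(c) For odd $m\ge3$, $\nu(S^m_+)=(m^2+3)/4$.

The closest earlier results known to us concern subspaces. When $K$ is a subspace and $A$ is nonsingular and admissible, the inertia formulas of Chabrillac and Crouzeix [3] and Han and Fujiwara [9] give $\operatorname{ind}A=\dim(K\cap K^A)\le n/2$. Theorem 1.2 shows that $n/2$ remains valid for orthants, but is exceeded by exactly $m/4$ for $S^m_+$ with $m$ even. Gowda [7] extended the theorem of [10] to Hilbert space, retaining the condition on zeros. We know of no earlier nontrivial upper bound on $\nu(S^m_+)$.

Several of our tools have antecedents. Theorem 2.1 is a conic analogue of a theorem of Burachik and Svaiter on maximal monotonicity [2, Theorem 3.1]; see [14] for that theory in indefinite spaces. Lemma 3.1 computes the curvature term familiar from semidefinite programming [13]. Bounding a matrix space through eigenvalue multiplicities is an idea found in Friedland and Loewy [6]. For a different question, the size of semidefinite descriptions of the ball, sharp bounds were recently obtained from the facial structure of $S^m_+$ by Li and Shu [11].

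In Section 2 we characterize admissibility by the zeros of $Q$, and obtain a family of zeros of dimension $\operatorname{ind}A$. In Section 3 we bound the dimension of such a family and prove (1.1). Section 4 contains the extremal examples. Section 5 gives the finer upper bound needed for odd order.

We write $V_+$ and $V_-$ for the spans of the eigenvectors of $A$ with positive and negative eigenvalues, and $x_\pm$ for the corresponding components of $x$. The space of real symmetric matrices of order $r$ is $S^r$. A subspace is *isotropic* for a quadratic form if the form vanishes on it. We use the standard facts that semialgebraic families of nonempty sets have semialgebraic selections, that semialgebraic maps are smooth on a dense open set, and that dimension is additive over fibers of constant dimension [1, 4].

## 2. THE ZEROS OF AN ADMISSIBLE FORM

Let
$$Z:=\{x\in K\mid Ax\in K^*,\ Q(x)=0\}.$$
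If $Q\ge0$ on $K$, every zero of $Q$ in $K$ minimizes $Q$ over $K$ and therefore belongs to $Z$. Since $Q$ is even, it is nonnegative on $K^A$ if and only if $Q(z)\ge0$ whenever $Az\in K^*$.

**2.1 Theorem** Let $K$ be a closed convex cone with $A(K)$ closed. Then $A$ is admissible if and only if each $u\in V_-$ equals $x_-$ for some $x\in Z$. Moreover,
$$x\in Z,\quad Az\in K^*,\quad Q(z)=0,\quad z_-=x_-\quad\Longrightarrow\quad Az=Ax.\tag{2.1}$$

**Proof** (Necessity) Put $H:=V_+\oplus V_-$, $S:=|A|^{1/2}$ and $C:=S(K)\subset H$. The cone $C$ is closed, since an automorphism of $H$ maps it onto $A(K)$. The form $[h]:=\|h_+\|^2-\|h_-\|^2$ satisfies $[Sx]=Q(x)$, so it is nonnegative on $C$.

It is also nonnegative on the dual cone $C^*$, taken in $H$. Indeed, given $h\in C^*$, choose $z$ with $Sz=h_+-h_-$. Then $Az=Sh\in K^*$, and $[h]=Q(z)\ge0$.

By Moreau's decomposition [12], $2u=g-h$ with $g\in C$, $h\in C^*$ and $\langle g,h\rangle=0$. Thus $g_+=h_+$ and $\|g_+\|^2=-\langle g_-,h_-\rangle$, which gives
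$$0\le[g]+[h]=-\|g_-+h_-\|^2.$$
Hence $[g]=0$ and $g_-=u$. Writing $g=Sx$ with $x\in K$, we have $x\in Z$ and $Sx_-=u$. The assertion follows because $S$ is invertible on $V_-$.

(Sufficiency) Suppose that $z\in K$ or $Az\in K^*$, and choose $x\in Z$ with $x_-=z_-$. In either case $\langle z,Ax\rangle\ge0$. Since $z-x\in V_+\oplus\ker A$,
$$0\le Q(z-x)=Q(z)-2\langle z,Ax\rangle\le Q(z).$$
This proves admissibility. If $Q(z)=0$, the same inequalities force $z-x\in\ker A$, which is (2.1). □

If $Z\subset\ker A$, the theorem gives $V_-=\{0\}$, which recovers the result of [10] quoted above.

## 3. THE BOUND FOR SYMMETRIC CONES

Let $K$ be the cone of squares of a Euclidean Jordan algebra $(V,\circ)$. Admissibility and the index depend only on $Q$ and $K$, so we use the trace inner product, for which $K^*=K$.

We recall some facts from [5, Chapters III–IV] and [8]. Orthogonal idempotents $c_j$ summing to the identity give an orthogonal Peirce decomposition $V=\bigoplus_{j\le k}V_{jk}$. Multiplication by $\sum\lambda_jc_j$ acts on $V_{jk}$ as $(\lambda_j+\lambda_k)/2$. In a simple algebra, $\dim V_{jk}=d\,\operatorname{rank}c_j\,\operatorname{rank}c_k$ for $j\ne k$. The set $K\cap V_{jj}$ is a face of $K$, and $c_j$ is interior to it in $V_{jj}$. Orthogonal elements $x,y\in K$ have a common Jordan frame and satisfy $x\circ y=0$.

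Let $A$ be admissible with $q:=\operatorname{ind}A\ge1$. For $u\in V_-$ put $y(u):=Ax$, where $x\in Z$ and $x_-=u$. By Theorem 2.1 this defines a positively homogeneous semialgebraic map, and $y(u)_-=Au$. Select $x(u)$ semialgebraically in the relative interior of the convex set $\{x\in K\mid Ax=y(u)\}\subset Z$.

Choose a nonempty open set of nonzero parameters $u$ on which $x(u)$ and $y(u)$ are smooth and have constant ranks, and on which the space
$$\{P\in\operatorname{span}\operatorname{face}x(u)\mid AP\in\operatorname{span}\operatorname{face}y(u)\}\tag{3.1}$$
has constant dimension. Here "face" means the smallest face of $K$ containing the point. Fix $u_0$ in this set, and let $T$ be the image of the derivative of $x$ at $u_0$. Since $y(u)_-=Au$, we have $\dim T=\dim AT=q$. Homogeneity gives $y(u_0)\in AT$.

We may replace $A,x,y$ by $gAg,\ g^{-1}x,\ gy$ for any self-adjoint automorphism $g$ of $K$. Take for $g$ the quadratic representation of a suitable positive element diagonal in a common frame of $x(u_0)$ and $y(u_0)$. After also translating $u_0$ to $0$, we have
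$$x(0)=c_1,\qquad y(0)=c_2,$$
where $c_1,c_2$ are nonzero orthogonal idempotents. Let $c_3$ complete them to the identity. Denote the ranks of $c_1,c_2,c_3$ in the $i$th factor by $r_i,s_i,e_i$.

**3.1 Lemma** Let $\xi=x'\in T$ and $\eta=A\xi=y'$, where primes denote derivatives at $0$ along a line of parameters. Then
$$\xi\in V_{11}+V_{12}+V_{13},\qquad\eta\in V_{22}+V_{12}+V_{23},\qquad\eta_{12}=-\xi_{12}.\tag{3.2}$$
In particular, $Q(\xi)=-\|\xi_{12}\|^2$. For $P\in V_{11}$ and $R\in V_{22}$,
$$\langle R,x''\rangle=2\langle R\circ\xi_{12},\xi_{12}\rangle,\qquad\langle P,y''\rangle=2\langle P\circ\xi_{12},\xi_{12}\rangle.$$

**Proof** The support idempotent $p$ of $x$ is smooth, because the rank is constant. Differentiating $p\circ p=p$ gives $p'\in V_{12}+V_{13}$. Differentiating $p\circ x=x$ then gives $\xi=\xi_{11}+p'$. A second differentiation gives
$$x''=p''\circ c_1+2p'\circ\xi+c_1\circ x''.$$
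Pair this with $R$, and use $R\circ c_1=0$ and $R\circ p'=R\circ\xi_{12}\in V_{12}$. This proves the assertions about $x$.

The same argument applies to $y$, with $\eta_{12}$ in place of $\xi_{12}$. Finally, differentiating $x\circ y=0$ gives $\xi_{12}+\eta_{12}=0$. □

We next split $q$ into three parts. Put $\mathcal B:=\{\xi_{12}\mid\xi\in T\}$ and $b:=\dim\mathcal B$.

**3.2 Lemma** There are subspaces $F\subset V_{11}\times V_{22}$ and $T_1\subset T$, of dimensions $f$ and $\gamma$, such that $q=f+b+\gamma$ and the following hold.

(a) On $T_1$ we have $\xi_{12}=0$, and both $\xi\mapsto\xi_{13}$ and $\xi\mapsto(A\xi)_{23}$ are injective.

(b) $F$ contains $(c_1,c_2)$, both of its projections are injective, and $R=AP$ for $(P,R)\in F$.

(c) $\langle(P-R)\circ B,B\rangle=0$ for all $(P,R)\in F$ and $B\in\mathcal B$.

**Proof** Let $T_0:=\{\xi\in T\mid\xi_{12}=0\}$ and $T_{00}:=\{\xi\in T_0\mid(A\xi)_{23}=0\}$. Let $T_1$ be a complement of $T_{00}$ in $T_0$. By (3.2), $Q(c_1\pm\varepsilon\xi)=0$ for all $\xi\in T_0$ and all $\varepsilon$.

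Suppose that $\xi\in T_0$ and $\xi_{13}=0$. Then $\xi\in V_{11}$, so $c_1\pm\varepsilon\xi\in Z$ for small $\varepsilon$. Hence $c_2\pm\varepsilon A\xi\in K$, which forces $A\xi\in V_{22}$ and $\xi\in T_{00}$. This proves (a).

Now let $\xi\in T_{00}$ and $R:=A\xi\in V_{22}$. For small $\varepsilon$ we have $c_2\pm\varepsilon R\in K$. Theorem 2.1, applied to $z=c_1\pm\varepsilon\xi$, supplies $x^\pm\in K$ with $Ax^\pm=c_2\pm\varepsilon R$. Their midpoint lies in $\{x\in K\mid Ax=c_2\}$. This convex set has $c_1$ in its relative interior, so it lies in the face $K\cap V_{11}$. Therefore $x^\pm\in V_{11}$, and $R\in A(V_{11})$.

Since $c_2\in AT_{00}$, there is a linear right inverse $AT_{00}\to V_{11}$ of $A$ that sends $c_2$ to $c_1$. Let $F$ consist of the resulting pairs $(P,R)$. Then (b) holds and $q=f+b+\gamma$.

Finally, self-adjointness gives $\langle P,y(u)\rangle=\langle R,x(u)\rangle$ for $(P,R)\in F$. Differentiating twice and using Lemma 3.1 proves (c). □

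Property (c) prevents $f$ and $b$ from being large together. Call $(P,R)\in F$ *regular* if $P$ and $R$, as elements of the algebras $V_{11}$ and $V_{22}$, each have the largest number of distinct eigenvalues occurring on $F$. Regular pairs are open and dense, since the number of distinct eigenvalues of an element is the dimension of the span of its powers.

Fix a regular pair, with $t$ and $t'$ distinct eigenvalues. Let $a_{i\lambda}$ and $a'_{i\lambda}$ be the multiplicities of $\lambda$ for $P$ and $R$ in the $i$th factor.

**3.3 Lemma** We have
$$f\le t+\frac12\sum_id_i\Big(r_i^2-\sum_\lambda a_{i\lambda}^2\Big),\qquad f\le t'+\frac12\sum_id_i\Big(s_i^2-\sum_\lambda a_{i\lambda}'^{\,2}\Big),\tag{3.3}$$
$$b\le\frac12\sum_id_i\Big(r_is_i+\sum_\lambda a_{i\lambda}a'_{i\lambda}\Big).\tag{3.4}$$

**Proof** Write $P=\sum\lambda p_\lambda$ with distinct $\lambda$, and decompose $V_{11}$ with respect to the $p_\lambda$. Let $(X,Y)\in F$. For small $\varepsilon$, the monic minimal polynomial $\mu_\varepsilon$ of $P+\varepsilon X$ has degree $t$, so its coefficients are smooth in $\varepsilon$.

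By induction on $j$, the $(\lambda,\lambda)$ component of the derivative of $(P+\varepsilon X)^j$ at $0$ is $j\lambda^{j-1}X_{\lambda\lambda}$. Differentiating $\mu_\varepsilon(P+\varepsilon X)=0$ therefore gives
$$\partial_\varepsilon\mu_\varepsilon(\lambda)\big|_{\varepsilon=0}\,p_\lambda+\mu_0'(\lambda)X_{\lambda\lambda}=0.$$
As $\mu_0'(\lambda)\ne0$, each $X_{\lambda\lambda}$ is a multiple of $p_\lambda$. Counting these $t$ scalars and the off-diagonal Peirce spaces gives the first bound in (3.3). The second follows in the same way.

Decompose $V_{12}$ with respect to the spectral idempotents of $P$ and $R$. Multiplication by $P-R$ acts as $(\lambda-\lambda')/2$ on the piece belonging to the eigenvalues $\lambda$ of $P$ and $\lambda'$ of $R$. Its kernel thus has dimension $\omega:=\sum_{i,\lambda}d_ia_{i\lambda}a'_{i\lambda}$. An isotropic subspace has dimension at most $(\dim V_{12}+\omega)/2$, so Lemma 3.2(c) gives (3.4). □

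**3.4 Theorem** Inequality (1.1) holds for every symmetric cone.

**Proof** Average the two bounds (3.3) and add (3.4). The multiplicities combine into squares:
$$f+b\le\frac{t+t'}2+\frac14\sum_id_i\Big((r_i+s_i)^2-\sum_\lambda(a_{i\lambda}-a'_{i\lambda})^2\Big).\tag{3.5}$$
Lemma 3.2(a) gives
$$\gamma\le\min(\dim V_{13},\dim V_{23})\le\frac12\sum_id_ie_i(r_i+s_i).\tag{3.6}$$
Add these inequalities, and use $t+t'\le\sum m_i$ and $m_i=r_i+s_i+e_i$. □

## 4. EXTREMAL OPERATORS

An orthogonal involution $A$ that preserves a self-dual cone $K$ is admissible, since then $Q\ge0$ on $K$ and $K^A=-K$. Direct sums of admissible operators are admissible for the product cone. The following examples therefore prove Theorem 1.2(b).

**4.1 Example** On $R^2_+$, the interchange of coordinates has index $1$; this is [10, Example 3.2]. On the Lorentz cone in $R^n$, the operator $\operatorname{diag}(1,-1,\dots,-1)$ has index $n-1$. Both values agree with (1.1).

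**4.2 Example** Let $m=2k$ and $J:=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. The map $X\mapsto JXJ^T$ is an orthogonal involution preserving $S^m_+$. Its $(-1)$-eigenspace consists of the matrices $\begin{pmatrix}M&N\\N&-M\end{pmatrix}$ with $M,N\in S^k$. Its index is $k(k+1)=m(m+2)/4$.

On complex Hermitian matrices use $X\mapsto J\bar XJ^T$. The $(-1)$-eigenspace gains the matrices $iG$ with $G$ real, skew and commuting with $J$. These form a space of dimension $k^2$. The index is $2k^2+k=m/2+m^2/2$, again the value in (1.1).

Passing from order $2k$ to order $2k+1$ gains one more negative eigenvalue.

**4.3 Example** Let $m=2k+1\ge3$, and put $Q_0(M):=\operatorname{tr}(JMJ^TM)$ on $S^{2k}$. Let $a$ be the first coordinate vector and $h:=Ja$. Since $h\perp a$,
$$Q_0(M+\theta hh^T)=Q_0(M)+2\theta M_{11}.\tag{4.1}$$
For $X=\begin{pmatrix}X'&z\\z^T&\theta\end{pmatrix}\in S^m$, put $M:=X'+\theta hh^T$ and
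$$Q(X):=Q_0(M)-2z_1^2.$$
The map $X\mapsto(M,z_1)$ is onto, so $Q$ has index $k(k+1)+1=(m^2+3)/4$. The associated operator is
$$AX=\begin{pmatrix}JMJ^T&-z_1a\\-z_1a^T&M_{11}\end{pmatrix}.$$
Its kernel meets $S^m_+$ only at $0$, so $A(S^m_+)$ is closed. If $X\succeq0$, then (4.1) gives
$$Q(X)=Q_0(X')+2(\theta X'_{11}-z_1^2)\ge0.$$

Now suppose that $AX\succeq0$. If $M_{11}=0$, then $z_1=0$ and $M\succeq0$, so $Q(X)\ge0$. Otherwise a Schur complement shows that $M^0:=M-(z_1^2/M_{11})hh^T\succeq0$, and (4.1) gives $Q(X)=Q_0(M^0)\ge0$. Thus $A$ is admissible.

## 5. THE REAL SEMIDEFINITE CONE OF ODD ORDER

We now show that Example 4.3 is optimal. We keep the construction of Section 3, with $K=S^m_+$, and drop the index $i$. Matrices are partitioned into blocks of sizes $r,s,e$. We regard $\mathcal B$ as a space of $s\times r$ matrices, and $F$ as a subspace of $S^r\times S^s$ containing $(I,I)$. Its projections are denoted by $F_1$ and $F_2$.

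Near $u=0$ the ranges of $x(u)$ and $y(u)$ are the column spaces of
$$U(u)=\begin{pmatrix}I\\B(u)\\C(u)\end{pmatrix},\qquad W(u)=\begin{pmatrix}E(u)\\I\\D(u)\end{pmatrix},$$
where $B,C,D,E$ are smooth and vanish at $0$. Since $W(u)^TU(u)=0$,
$$\Delta(u,u'):=W(u')^TU(u)=B(u)-B(u')+D(u')^T\big(C(u)-C(u')\big).\tag{5.1}$$
Identify parameter directions with $T$, and let a subscript $\xi$ denote the derivative at $0$ in direction $\xi$. Then $B_\xi$ and $C_\xi$ are the $(2,1)$ and $(3,1)$ blocks of $\xi$, and $D_\xi$ is the $(3,2)$ block of $A\xi$.

**5.1 Lemma** Let $(X,Y),(X',Y')\in F$ and $B,B'\in\mathcal B$. Let $0\ne\xi\in T_1$ and $G:=D_\xi^TC_\xi$ in (b) and (d). Then:

(a) $\operatorname{tr}(XB^TY'B')=\operatorname{tr}(X'B^TYB')$.

(b) $\operatorname{tr}(XB^TYG)=0$.

(c) If $BX=YB$, then $BX\in\mathcal B$.

(d) $G\ne0$.

**Proof** Since (3.1) has constant dimension, $(X,Y)$ extends to a smooth pair satisfying $A(UX(u)U^T)=WY(u)W^T$. Self-adjointness gives
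$$\operatorname{tr}\big(X(u)B(u)^TY'B(u)\big)=\operatorname{tr}\big(X'\tilde B(u)^TY(u)\tilde B(u)\big),\tag{5.2}$$
where $\tilde B(u):=B(u)+D(u)^TC(u)$. The quadratic terms of (5.2), after polarization, give (a).

For $(X',Y')=(X,Y)$, the cubic terms in a direction $\chi$ give
$$\operatorname{tr}(X_\chi B_\chi^TYB_\chi)=\operatorname{tr}(XB_\chi^TY_\chi B_\chi)+2\operatorname{tr}(XB_\chi^TYD_\chi^TC_\chi).$$
Take $\chi=\xi+\varepsilon\xi'$ with $B_{\xi'}=B$. As $B_\xi=0$, the coefficient of $\varepsilon$ gives (b).

The other two assertions use the maximality of $T$. If $Q\le0$ on a subspace $L$, then the kernel of the projection $L\to V_-$ lies in $\ker A$, so $\dim AL\le q$. Hence
$$Q\le0\text{ on }T+R\zeta\quad\Longrightarrow\quad A\zeta\in AT.\tag{5.3}$$

For (c), let $\zeta$ be the derivative of $UX(u)U^T$ in a direction $\xi'$ with $B_{\xi'}=B$. The $(2,1)$ blocks of $\zeta$ and $A\zeta$ are $BX$ and $-YB$. Thus $(\zeta,A\zeta)$ satisfies the linear conditions (3.2), and $Q\le0$ on $T+R\zeta$. Now (5.3) gives $YB\in\mathcal B$.

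For (d), suppose that $G=0$. Choose $\xi'$ so that the curve $u(\tau):=\tau\xi+\tau^2\xi'$ has
$$B(u(\tau))=\tau^2B_2+O(\tau^3),\qquad B_2\perp\mathcal B.$$
Let $\zeta$ be the coefficient of $\tau^2$ in $x(u(\tau))$. We can write
$$\langle x(u),y(u')\rangle=\operatorname{tr}\big(\hat X(u)\Delta(u,u')^T\hat Y(u')\Delta(u,u')\big)$$
with smooth $\hat X,\hat Y$ equal to $I$ at $0$.

By (5.1), $\Delta(u(\tau),u(\sigma))$ equals $(\tau^2-\sigma^2)B_2$ up to terms of degree three. The coefficient of $\tau^2\sigma^2$ therefore gives $Q(\zeta)=-2\|B_2\|^2$. For any $\chi\in T$,
$$\Delta(u(\tau),\sigma\chi)=\tau^2B_2+O(\tau^3)-\sigma\big(B_\chi+O(\tau)\big)+O(\sigma^2).$$
The coefficient of $\tau^2\sigma$ gives $\langle\zeta,A\chi\rangle=-2\langle B_2,B_\chi\rangle=0$. By (5.3), $A\zeta\in AT$. But the $(3,3)$ block of $A\zeta$ is $D_\xi D_\xi^T$, which is nonzero by Lemma 3.2(a). This contradicts (3.2). □

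The next three lemmas sharpen Section 3 according to the spectrum of the fixed regular pair $(P,R)$. We put $\delta:=r(r+1)/2-f$, the codimension of $F_1$ in $S^r$.

**5.2 Lemma** If $P$ has a multiple eigenvalue, then $f\le1+\frac12(r^2-\sum a_\lambda^2)$. The corresponding statement holds for $R$.

**Proof** Let $\lambda$ have multiplicity $a\ge2$. Write $P=\lambda I_a\oplus P_0$, and let $X_0$ be the lower left $(r-a)\times a$ block of $X\in F_1$. By regularity, $P+\varepsilon X$ has a single eigenvalue $\lambda(\varepsilon)$ near $\lambda$, of multiplicity $a$. The Schur complement of the lower right block of $P+\varepsilon X-\lambda(\varepsilon)I$ therefore vanishes. Since $X_{\lambda\lambda}$ is scalar, it follows on letting $\varepsilon\to0$ that $X_0^T(P_0-\lambda I)^{-1}X_0$ is scalar.

The first two columns $g,h$ of $X_0$ thus satisfy $g^T(P_0-\lambda I)^{-1}h=0$. This is a nondegenerate quadratic form in $2(r-a)$ variables, so $(g,h)$ ranges over a space of dimension at most $r-a$. The count in (3.3) drops by $r-a\ge t-1$. □

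**5.3 Lemma** If $P$ has simple spectrum, $s=r$ and $e\ge1$, then $q\le r(r+e)$.

**Proof** By (3.4), $b\le r(r+1)/2$. Let $T_2$ consist of those $\xi\in T_1$ for which the last $e-1$ rows of $C_\xi$ vanish. Then $\gamma\le\dim T_2+(e-1)r$. If $\dim T_2\le\delta$, adding the bounds for $f,b,\gamma$ gives the result.

Suppose that $\dim T_2>\delta$. For $\xi\in T_2$ we have $G=wv^T$, where $v^T$ and $w^T$ are the first rows of $C_\xi$ and $D_\xi$. By Lemma 5.1(d), the maps $\xi\mapsto v$ and $\xi\mapsto w$ are injective. Both $F_1$ and $F_2$ have codimension $\delta$, so Lemma A.1(a) of the Appendix gives a $\xi$ with $F_1v=F_2w=R^r$.

The surjections $(X,Y)\mapsto Xv$ and $(X,Y)\mapsto Yw$ have kernels of equal dimension, and these have a common complement in $F$. Hence the space of pairs $(Xv,Yw)$ contains the graph of an invertible matrix $N$. Lemma 5.1(b) says that $(Yw)^TB(Xv)=0$, so $N^TB$ is skew for all $B\in\mathcal B$. Thus $b\le r(r-1)/2$. Since $f\le r(r+1)/2$ and $\gamma\le er$, the result follows. □

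**5.4 Lemma** If $P$ has simple spectrum and $s=r+1$, then $f+b\le rs+1$.

**Proof** Suppose that $f+b\ge rs+2$. By (3.4), $b\le(r+1)^2/2$, so $\delta\le(r-3)/2$. In particular $r\ge3$ and $\delta\le r-2$. Also
$$\dim\mathcal B^\perp=rs-b\le f-2\le\tfrac12r(r+1)-2<b.\tag{5.4}$$

*Step 1: $\mathcal B$ contains many matrices of rank one.* Let $(X,Y)\in F$, where $X$ has simple spectrum. By Lemma 5.1(a), the map $B\mapsto BX-YB$ sends $\mathcal B$ into $\mathcal B^\perp$. By (5.4), some nonzero $B\in\mathcal B$ satisfies $BX=YB$. Repeated use of Lemma 5.1(c) gives $BX^j\in\mathcal B$ for all $j$. Hence $Bvv^T\in\mathcal B$ for every unit eigenvector $v$ of $X$, and $Bv\ne0$ for at least one of them.

Lemma A.1(b) and semialgebraic selection now give a nonempty open set of unit vectors $v$, and a smooth unit vector $w=w(v)$, such that
$$wv^T\in\mathcal B,\qquad F_1v=R^r.$$
Lemma 3.2(c) gives $v^TXv=w^TYw$ for all $(X,Y)\in F$. Differentiating along the sphere gives $\dot v^TXv=\dot w^TYw$ for every $\dot v\perp v$. Consequently $Yw=0$ implies $Xv=0$.

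The space $L_v:=\{(Xv,Yw)\mid(X,Y)\in F\}$ projects onto $R^r$, so it contains the graph of some $s\times r$ matrix $N$. Every such $N$ is injective, by the preceding implication. Lemma 5.1(a) gives $(Y'w)^TB(Xv)=(Yw)^TB(X'v)$ for $B\in\mathcal B$. Thus every such $N$ belongs to
$$\mathcal N:=\{N\mid N^TB\text{ is symmetric for all }B\in\mathcal B\}.$$

*Step 2: $\dim\mathcal N=1$.* Otherwise take independent $N_1,N_2\in\mathcal N$ with $N_1$ injective. After dual changes of basis in $R^s$, write
$$N_1^T=(I,\ 0),\qquad N_2^T=(M,\ g),\qquad B=\begin{pmatrix}S\\z^T\end{pmatrix}.$$
The symmetry of $S$ imposes $r(r-1)/2$ linear conditions on $B$. We claim that the symmetry of $MS+gz^T$ imposes at least $r-1$ more.

If $g\ne0$, this is seen by taking $S=0$. If $g=0$, then $M$ is not scalar, and we choose $h$ with $h$ and $Mh$ independent. For $S=hk^T+kh^T$, the skew part of $MS$ is proportional to $Mh\wedge k+Mk\wedge h$. Wedging with $h$ shows that this vanishes only if $k\in\operatorname{span}(h,Mh)$, and it does not vanish for $k=h$. As a linear function of $k$, it therefore has rank at least $r-1$.

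It follows that $\dim\mathcal B^\perp\ge r(r+1)/2-1$, contrary to (5.4).

*Step 3: the final count.* Let $N$ span $\mathcal N$; it has rank $r\ge3$. If $L_v$ contained a nonzero pair $(0,g)$, then $\mathcal N$ would contain matrices $gh^T$ of rank one. So $L_v$ is the graph of a nonzero multiple of $N$. Since $(v,w)\in L_v$, we obtain $YNv=NXv$. This holds on an open set of unit vectors, whence
$$YN=NX\qquad\text{for all }(X,Y)\in F.$$

Now $N^TNX=N^TYN$ is symmetric, so $N^TN$ commutes with $F_1$. If $N^TN$ were not scalar, $F_1$ would be block diagonal in a suitable basis, giving $\delta\ge r-1$. After scaling $N$ and an orthogonal change of basis in $R^s$, we may therefore take $N^T=(I,\ 0)$.

Then $Y=X\oplus\ell(X)$ for a linear functional $\ell$, and each $B\in\mathcal B$ consists of a symmetric block $S$ and a last row $z^T$. Lemma 3.2(c) becomes $z^TXz=\ell(X)\|z\|^2$. Let $j$ be the dimension of the space of these last rows. Every $X\in F_1$ has scalar compression to that space, so $\delta\ge j(j+1)/2-1\ge j-1$. Since $b\le r(r+1)/2+j$, we get $f+b\le rs+1$, a contradiction. □

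**5.5 Theorem** For odd $m\ge3$, $\nu(S^m_+)=(m^2+3)/4$.

**Proof** In view of Example 4.3 and the integrality of $q$, it suffices to show that $q\le m^2/4+1$. By (3.6), this follows from
$$f+b\le\tfrac14(r+s)^2+1.\tag{5.5}$$
The properties of $F$ and $\mathcal B$ used in Lemmas 3.3, 5.2 and 5.4 are unchanged when the two components of $F$ are interchanged and $\mathcal B$ is transposed. We may thus assume $r\le s$. There are five cases.

(i) Both $P$ and $R$ have a multiple eigenvalue. By Lemma 5.2, we may replace $t$ and $t'$ by $1$ in (3.5), which gives (5.5).

(ii) $P$ has a multiple eigenvalue and $R$ has simple spectrum. Then $\sum a_\lambda a'_\lambda\le r\le\sum a_\lambda^2$. Lemma 5.2 and (3.4) give $f+b\le1+r(r+s)/2$, which implies (5.5).

(iii) $P$ has simple spectrum and $s\ge r+2$. Then $f\le r(r+1)/2$ and $b\le(r+1)s/2$, so $f+b\le(r+1)(r+s)/2\le(r+s)^2/4$.

(iv) $P$ has simple spectrum and $s=r+1$. Lemma 5.4 gives (5.5).

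(v) $P$ has simple spectrum and $s=r$. Since $m$ is odd, $e\ge1$. Lemma 5.3 gives directly $q\le r(r+e)\le m^2/4$. □

This completes the proof of Theorem 1.2.

If only nonsingular operators are allowed in odd order, the maximum is either $(m^2-1)/4$ or $(m^2+3)/4$, and we have not decided which. The smaller value is attained by $X\mapsto DXD$ with $D=I_k\oplus(-I_{k+1})$, where $m=2k+1$. For symmetric cones not covered by Theorem 1.2(b) or (c), we claim only the upper bound (1.1).

## Appendix

**A.1 Lemma** Let $L\subset S^r$ be a subspace of codimension $\delta$ that contains $I$.

(a) The set of $v\in R^r$ with $Lv\ne R^r$ has dimension at most $\delta$.

(b) Suppose that $\delta\le r-2$. Let $\mathcal U$ be a semialgebraic set of unit vectors that contains an eigenvector of every matrix in some nonempty open subset of $L$. Then $\mathcal U$ contains a nonempty open subset of the sphere on which $Lv=R^r$.

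**Proof** Let $\Sigma_j$ be the set of unit vectors $v$ for which $Lv$ has codimension $j$. We have $h\perp Lv$ exactly when $vh^T+hv^T\in L^\perp$. For $\|v\|=1$ and $h\ne0$, this matrix determines $(v,h)$ up to finitely many choices, by unique factorization of its quadratic form. Hence
$$\dim\Sigma_j+j\le\delta$$
whenever $j\ge1$ and $\Sigma_j$ is nonempty. This proves (a).

For $v\in\Sigma_j$ we have $v\in Lv$, so the matrices in $L$ with eigenvector $v$ form a subspace of codimension $r-1-j$. The matrices with an eigenvector in $\mathcal U\cap\Sigma_j$ therefore form a set of dimension at most
$$\dim(\mathcal U\cap\Sigma_j)+\dim L-(r-1-j).$$
For $j\ge1$ this is at most $\dim L+\delta-r+1<\dim L$. The hypothesis then forces $\dim(\mathcal U\cap\Sigma_0)=r-1$, which proves (b). □

## References

1. J. Bochnak, M. Coste and M.-F. Roy: "Real algebraic geometry", Springer, Berlin, 1998.

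2. R. S. Burachik and B. F. Svaiter: "Maximal monotonicity, conjugation and the duality product", Proceedings of the American Mathematical Society 131, 2003, 2379-2383.

3. Y. Chabrillac and J.-P. Crouzeix: "Definiteness and semidefiniteness of quadratic forms revisited", Linear Algebra and Its Applications 63, 1984, 283-292.

4. L. van den Dries: "Tame topology and o-minimal structures", Cambridge University Press, 1998.

5. J. Faraut and A. Korányi: "Analysis on symmetric cones", Oxford University Press, 1994.

6. S. Friedland and R. Loewy: "Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue", Pacific Journal of Mathematics 62, 1976, 389-399.

7. M. S. Gowda: "A characterization of positive semidefinite operators on a Hilbert space", Journal of Optimization Theory and Applications 48, 1986, 419-425.

8. M. S. Gowda, R. Sznajder and J. Tao: "Some P-properties for linear transformations on Euclidean Jordan algebras", Linear Algebra and Its Applications 393, 2004, 203-232.

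9. S.-P. Han and O. Fujiwara: "An inertia theorem for symmetric matrices and its application to nonlinear programming", Linear Algebra and Its Applications 72, 1985, 47-58.

10. S.-P. Han and O. L. Mangasarian: "Conjugate cone characterization of positive definite and semidefinite matrices", Computer Sciences Technical Report 471, University of Wisconsin, Madison, 1982; Linear Algebra and Its Applications 56, 1984, 89-103.

11. G. Li and K. Shu: "Bounds on the semidefinite programming complexity of the Euclidean ball", arXiv:2609.21089, 2026.

12. J. J. Moreau: "Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires", C. R. Acad. Sci. Paris 255, 1962, 238-240.

13. A. Shapiro: "First and second order analysis of nonlinear semidefinite programs", Mathematical Programming 77, 1997, 301-320.

14. S. Simons: "From Hahn-Banach to monotonicity", Lecture Notes in Mathematics 1693, Springer, 2008.
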